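\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\ev}{\mathbb{E}}

\title{A Simpler Proof that Knowledge Sharing among Rational Agents
Needs A-priori Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afek, Mansour, Rafaeli and Sulamy showed that Knowledge Sharing has no
equilibrium when every sufficiently large network size is a-priori possible.
Their setting is a synchronous, $2$-connected network of computationally
unbounded agents, any of which may pose as many agents. We give a simpler proof
of this theorem, for any number $k\ge2$ of outputs. The proof does not track
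what agents know and has no case analysis. The cheater simulates a second copy
of the network and, at most once, takes back what that copy has just said. Its
gain is exactly a product of two positive probabilities.

We then use a known attack on coin flipping to show that the gain can be large.
An agent that imitates $m-1\ge1$ further copies of the network, drawn from its
prior, obtains its preferred output with probability at least
$((1-\epsilon)/k)^{1/m}$, where $\epsilon$ is the probability of an $id$
collision in the enlarged network.
\end{abstract}

\section{Introduction}

Processors that follow their instructions can find the size $n$ of their network
by counting themselves. Rational agents cannot rely on such a count, since one
of them may answer under many names. Whether this does any harm depends on the
problem, and on what the agents know about $n$ beforehand.

Suppose, for example, that the agents wish to compute the XOR of their private
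random bits, and that each has a favorite result. This is an instance of
\emph{Knowledge Sharing}. On a ring of known size it has a protocol from which no
agent wants to deviate~\cite{AGLS}. The main theorem of Afek, Mansour, Rafaeli
and Sulamy~\cite[Theorem~4.1]{AMRS} says that no Knowledge Sharing protocol for
$2$-connected networks is an equilibrium once all sufficiently large values of
$n$ are possible.

Their proof, which goes back to~\cite{ARS}, is the only one we know of. It joins
two subgraphs through intermediate nodes, and defines for each subgraph the first
round in which its pooled information determines the output. The two rounds are
compared in three cases, with a look-ahead argument to break a tie. The cheater
then searches the tree of continuations for messages that might change the
result. For a randomized protocol the two rounds may vary from one execution to
another, and the passage to expected utility is left informal.

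We keep two ideas of that proof: the joined graph, and the fact that an agent
that has already lost has nothing to risk. The rest is replaced by one choice.
List the messages sent to the intermediate nodes in a fixed order, and take a
shortest prefix of the list that rules out the cheater's favorite result. The
cheater plays the side that spoke last in this prefix. If the prefix occurs, it
draws that side again. There are no knowledge times to compare, a list has no
ties, and there is no search, because after the new draw the cheater just goes on
running the protocol.

The whole proof is in Section~\ref{sec:imp}. Section~\ref{sec:gain} adds a
quantitative bound, on which the proof does not depend. Table~\ref{tbl} lists the
three arguments.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Argument & Deviation & Cheater's expected utility\\ \hline
\cite{AMRS} & search for other messages & more than $1/k$ in some network\\ \hline
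Section~\ref{sec:imp} & redraw one copy, once &
  more than $1/k$ in any network, up to renaming $id$s\\ \hline
Section~\ref{sec:gain} & steer $m-1$ copies &
  at least $((1-\epsilon)/k)^{1/m}$\\ \hline
\end{tabular}
\caption{Knowledge Sharing with $k\ge2$ outputs in $2$-connected networks, when
all large $n$ are possible. Following the protocol yields $1/k$, and $\epsilon$
is the probability of an $id$ collision.}
\label{tbl}
\end{table}

\subsection{Related Work}

Abraham, Dolev and Halpern~\cite{ADH} gave Leader Election protocols for networks
of rational agents, and Afek, Ginzberg, Landau Feibish and Sulamy~\cite{AGLS}
isolated Knowledge Sharing as a building block. Impossibility results for
coalitions in asynchronous networks appear in~\cite{ADH,YM}. Posing as many
agents is the Sybil attack of Douceur~\cite{Dou}. Bank, Sulamy and
Waserman~\cite{BSW} study how a small $id$ space deters it.

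The tools of Section~\ref{sec:imp} are old. Looking at the step that settles the
outcome is folklore for two-party coin flipping, and is akin to the
critical-step argument for consensus~\cite{FLP}. Property~\eqref{eq:rect} below
is the rectangle property of communication complexity~\cite{KN}.

The strategy of Section~\ref{sec:gain} is the random-continuation attack of
Haitner and Omri~\cite{HO}. Its multiparty analysis by the AM--GM inequality is
due to Mahloujifar, Mahmoody and Mohammed~\cite{MMM}. Bounds of this form go back
to Ben-Or and Linial~\cite{BL} and, for quantum protocols, to Kitaev and to
Ambainis, Buhrman, Dodis and R\"ohrig~\cite{ABDR}. What we add there is the
observation that a single agent can mount the attack, by treating the real
network as one of $m$ samples from its prior.

\section{Model}

We work in the model of~\cite{AMRS}. Agents with unlimited computational power
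occupy the nodes of a $2$-vertex-connected graph. They start together and
communicate in synchronous rounds. The \emph{private data} of an agent consists
of a unique $id$ in $\mathbb N$, an input, a preferred output and random coins.
What it sends on its edges in a round depends only on its degree, its private
data and the messages it received in earlier rounds. Messages are finite strings,
and silence counts as a message. An agent halts when it outputs.

\subsection{Priors on the Size}

The agents know a distribution $\sigma$ from which $n$ is drawn.

\begin{definition}[Infinite Support~\cite{AMRS}]
The prior $\sigma$ has \emph{infinite support} if, for some $n_0\ge1$, it gives
positive probability to every size greater than $n_0$.
\end{definition}

A \emph{network} is a $2$-connected graph whose size is in the support of
$\sigma$, with $id$s and preferences assigned to its agents.

\subsection{Knowledge Sharing and Equilibrium}

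The inputs are drawn uniformly from a finite set, independently of each other and
of everything else. In \emph{$k$-Knowledge Sharing} the agents compute a function
$q$ of the input vector $I$, with $k$ possible values. This function has the
\emph{Full Knowledge} property: however all inputs but one are fixed, $q(I)$ is
uniform over the $k$ values. A protocol $\Lambda$ must be \emph{correct}: in every
network, if all agents follow it, then with probability $1$ they all output
$q(I)$. It may be randomized, and its running time need not be bounded.

Agent $a$ prefers one of the $k$ values, $p_a$. Its utility $u_a$ is $1$ if all
agents output $p_a$, and $0$ otherwise. We write $\ev_D[u_a]$ for its expected
utility when it uses strategy $D$ and the others follow $\Lambda$. By Full
Knowledge, $\ev_\Lambda[u_a]=1/k$ in every network. The protocol is not an
equilibrium if in some network some agent has a strategy $D$ with
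$\ev_D[u_a]>\ev_\Lambda[u_a]$.

\subsection{Duplication}

An agent $a$ may simulate any number of fictitious agents and let them speak on
its edges. Only the outputs of real agents count. The \emph{environment} of $a$
is the rest of the network, together with the private data of the agents there.
It has $\delta\ge2$ numbered \emph{ports}, the edges that lead to $a$.

We allow the network around $a$ to be either fixed or random, with $\delta$ and
$p_a$ given. In the random case expectations are also taken over the network, and
the strategy of $a$ may depend only on its distribution. This covers the Bayesian
setting, where that distribution is the prior of $a$.

\section{Impossibility With Infinite Support}
\label{sec:imp}

\begin{theorem}
\label{thm:main}
Let $k\ge2$ and let $\sigma$ have infinite support. Then no protocol $\Lambda$
for $k$-Knowledge Sharing is an equilibrium. More precisely, take any network,
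fixed or random, and an agent $a$ in it. For at least one $i\in\{1,2\}$, after
every $id$ $x$ is renamed $3x+i$, agent $a$ has a strategy $D$ with
\[
  \ev_D[u_a]>\frac1k=\ev_\Lambda[u_a].
\]
\end{theorem}

The renaming serves only to keep fictitious $id$s apart from real ones. If
collisions are disregarded, as they are in~\cite{AMRS}, it can be omitted.

\begin{proof}
Let $X_1,X_2$ be independent copies of the environment of $a$, with the $id$s of
$X_i$ renamed by $x\mapsto3x+i$. For each $j$, join port $j$ of $X_1$ to port $j$
of $X_2$ by a path of $n_0$ new agents, called \emph{relays}, whose $id$s are
distinct multiples of $3$. The resulting graph $H$ is
$2$-connected\footnote{Each copy is connected. If a relay is deleted, another path
still joins the copies, and every remaining relay reaches a copy. If a node of a
copy is deleted, the part of $H$ outside that copy is connected, and every
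remaining node of the copy reaches it through a port, because the original
network is $2$-connected.}
and has more than $n_0$ nodes, so $\Lambda$ is correct on it. Fix the private data
of the relays so that it stays correct; almost every choice will do. By Full
Knowledge, the event $W$ that all of $H$ outputs $p_a$ has probability $1/k$.

The \emph{transcript} has two entries per round, until all relays halt: what $X_1$
sends to the relays, and then what $X_2$ sends to them. The messages of the relays
are determined by the entries of earlier rounds. Say that $X_i$ \emph{fits} a
prefix $h$ if, when fed the relay messages determined by $h$, it produces its own
entries of $h$. This is a condition on $X_i$ alone, and by induction on the length
of $h$,
\begin{equation}
\label{eq:rect}
  \text{the transcript begins with } h
  \iff X_1 \text{ fits } h \text{ and } X_2 \text{ fits } h.
\end{equation}

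Call a prefix \emph{lost} if it has positive probability and, given it, $W$ has
probability $0$. Lost prefixes exist, since there are countably many finite
transcripts, each determines the output of the relays, and $\Pr[W]<1$. The empty
prefix is not lost. Let $he$ be a shortest lost prefix, where $e$ is its last
entry, so that $\Pr[W\mid h]>0$. Let $F$ be the copy that sends $e$, and let $R$
be the other copy.

Let the real environment of $a$ be $R$. In strategy $D$, agent $a$ simulates $F$
and the relays according to $\Lambda$ and outputs what the relays output, with one
exception:
\begin{quote}
If the transcript begins with $he$, then at the end of the round of $e$, replace
$F$ by a fresh sample conditioned on fitting $h$. Redo the simulation on the real
messages received so far, and continue.
\end{quote}
Everything $a$ has sent up to that moment is determined by $h$. The real agents
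therefore take part in an honest execution on $H$ with the new $F$.

Since $e$ is not an entry of $R$, by~\eqref{eq:rect} the event $he$ conditions $R$
only on fitting $h$. After the exception, then, the two copies are independent and
each is conditioned on fitting $h$. By~\eqref{eq:rect} again, this is their honest
distribution given $h$. So the exception raises the probability of winning from
$\Pr[W\mid he]=0$ to $\Pr[W\mid h]$, and
\[
  \ev_D[u_a]=\frac1k+\Pr[he]\cdot\Pr[W\mid h]>\frac1k. \qedhere
\]
\end{proof}

\begin{remark}
If the network is a ring then so is $H$, so the theorem also holds for protocols
that are correct only on rings. Furthermore, under $D$ all agents agree with
probability $1$, so no penalty for failure deters the cheater. The proof thus
gives $\ev_D[u_a]>\ev_\Lambda[u_a]$ for any utility that, when the agents agree,
is a non-constant function of the common value. One only has to let $W$ be the
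event that this value is not among the worst for $a$.
\end{remark}

\section{How Much Can a Cheater Gain?}
\label{sec:gain}

The gain in Theorem~\ref{thm:main} may be tiny. To obtain a large one we use more
copies. In this section the $id$s are not renamed. They are drawn with the rest of
the network, and collisions are charged to the cheater.

For $m\ge2$, let $X_1,\dots,X_m$ be independent copies of the environment of $a$.
Join $X_1$ to $X_2$ by paths of relays as before, with any distinct relay $id$s,
and attach $X_3,\dots,X_m$ to the same relays in the same way as $X_2$. The
resulting graph $H_m$ is $2$-connected for the same reason as $H$.

\begin{theorem}
\label{thm:gain}
Let $k\ge2$, let $\sigma$ have infinite support, and let $\Lambda$ be a protocol
for $k$-Knowledge Sharing. Let $a$ be an agent in a random network, let $m\ge2$,
and let $\epsilon<1$ be the probability that two agents of $H_m$ share an $id$.
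Then $a$ has a strategy $D$ with
\[
  \ev_D[u_a]\ge\Big(\frac{1-\epsilon}{k}\Big)^{1/m}.
\]
\end{theorem}

\begin{proof}
Let $W$ be the event that all of $H_m$ outputs $p_a$. By correctness and Full
Knowledge it has probability at least $(1-\epsilon)/k$. By averaging, fix the
private data of the relays so that still $p=\Pr[W]\ge(1-\epsilon)/k$. Define the
transcript as before, now with $m$ entries per round, and let $Q$ be its
distribution given $W$.

In strategy $D$, agent $a$ picks $i\in\{1,\dots,m\}$ uniformly, treats its real
environment as $X_i$, and simulates the relays. At the end of each round it fills
in the $m$ entries in order. The entry of $X_i$ is what it really received. Every
other entry is drawn from $Q$ conditioned on all earlier entries; if these have
$Q$-probability $0$, it gives up. When the relays halt it outputs $p_a$.

Fix a transcript $\tau$ with $Q(\tau)>0$. Let $x_j$ be the probability that $X_j$,
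fed the relay messages determined by $\tau$, produces its entries of $\tau$ and
has all its agents output $p_a$. Let $z_j$ be the product, over the entries of
$X_j$ in $\tau$, of the $Q$-probability of the entry given the earlier ones. The
independence of the copies, as in~\eqref{eq:rect}, and the chain rule give
\[
  \prod_j x_j=\Pr[\tau\text{ and }W]=p\,Q(\tau),
  \qquad
  \prod_j z_j=Q(\tau).
\]
By the AM--GM inequality, the probability that $D$ produces $\tau$ and wins is
\[
  \frac1m\sum_i x_i\prod_{j\ne i}z_j
  =Q(\tau)\cdot\frac1m\sum_i\frac{x_i}{z_i}
  \ge Q(\tau)\,p^{1/m}.
\]
Summing over $\tau$ completes the proof.
\end{proof}

With $m=2$, the agent has an incentive to cheat under its own prior whenever
$\epsilon<1-1/k$. If collisions are disregarded the bound is $k^{-1/m}$, which
tends to $1$ as $m$ grows.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses little about Knowledge Sharing. It needs
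the agents to agree on a value that is not certain in advance, and whose
distribution does not change when the network is doubled. Infinite support is used
once, to make the doubled network a possible one. We close with questions that our
arguments do not answer.

\begin{enumerate}
\item Does Coloring have an equilibrium when the support is infinite? This is
listed as open in~\cite{AMRS}. There the agents have no common output, and
duplication itself may change the cheater's utility.
\item For which protocols can a cheater obtain its preferred output with
probability exactly $1$?
\item How many fictitious agents are needed for a given gain?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ADH}
I.~Abraham, D.~Dolev, and J.~Y. Halpern.
Distributed protocols for leader election: A game-theoretic perspective.
In \emph{DISC}, pages 61--75, 2013.

\bibitem{AGLS}
Y.~Afek, Y.~Ginzberg, S.~Landau~Feibish, and M.~Sulamy.
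Distributed computing building blocks for rational agents.
In \emph{PODC}, pages 406--415, 2014.

\bibitem{AMRS}
Y.~Afek, Y.~Mansour, S.~Rafaeli, and M.~Sulamy.
The role of a-priori information in networks of rational agents.
arXiv:1910.02239, 2019.

\bibitem{ARS}
Y.~Afek, S.~Rafaeli, and M.~Sulamy.
The role of a-priori information in networks of rational agents.
In \emph{DISC}, pages 5:1--5:18, 2018.
Earlier version: Cheating by duplication: Equilibrium requires global knowledge,
arXiv:1711.04728.

\bibitem{ABDR}
A.~Ambainis, H.~Buhrman, Y.~Dodis, and H.~R\"ohrig.
Multiparty quantum coin flipping.
In \emph{CCC}, 2004. arXiv:quant-ph/0304112.

\bibitem{BSW}
D.~Bank, M.~Sulamy, and E.~Waserman.
Reaching distributed equilibrium with limited ID space.
In \emph{SIROCCO}, pages 48--51, 2018.

\bibitem{BL}
M.~Ben-Or and N.~Linial.
Collective coin flipping.
\emph{Advances in Computing Research}, 5:91--115, 1989.

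\bibitem{Dou}
J.~R. Douceur.
The Sybil attack.
In \emph{IPTPS}, pages 251--260, 2002.

\bibitem{FLP}
M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson.
Impossibility of distributed consensus with one faulty process.
\emph{J. ACM}, 32(2):374--382, 1985.

\bibitem{HO}
I.~Haitner and E.~Omri.
Coin flipping with constant bias implies one-way functions.
\emph{SIAM J. Comput.}, 43(2):389--409, 2014.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{MMM}
S.~Mahloujifar, M.~Mahmoody, and A.~Mohammed.
Universal multi-party poisoning attacks.
In \emph{ICML}, 2019. arXiv:1809.03474.

\bibitem{YM}
A.~Yifrach and Y.~Mansour.
Fair leader election for rational agents in asynchronous rings and networks.
In \emph{PODC}, 2018. arXiv:1805.04778.

\end{thebibliography}
\end{document}
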